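# The chordal graph polytope has extension complexity $\Theta(4^n)$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how small a linear program for learning decomposable graphical models can be. For $n$ variables, the chordal graph polytope has dimension below $2^n$, whereas the standard dynamic program takes order $4^n$ steps. Our main result is that the smallest linear program also has order $4^n$ inequalities, and the bounds match up to a constant factor. The lower bound permits any auxiliary variables and any encoding of the graphs, and it holds already for the BIC score on binary data. Its proof combines a family of trigonometric inequalities valid for the polytope with a Fourier estimate on the torus. We then describe two ways around the bound. An optimal graph for arbitrary real scores can be found in $4^n/2^{\Omega(\sqrt n)}$ operations. For large samples from a positive decomposable model, the clutter inequalities alone give the optimal graph with probability tending to one.

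*Keywords:* learning decomposable models, chordal graph polytope, extension complexity, characteristic imset, clutter inequalities

## 1. Introduction: how large must a linear program be?

A *decomposable model* is a graphical model described by a chordal undirected graph [11]. In score-based learning one looks for a chordal graph on $n$ given variables that maximizes a criterion such as BIC. When the clique size is unrestricted, the reference method is the dynamic program Junctor of Kangas, Niinimäki and Koivisto [9], which takes $O(4^n)$ steps.

The polyhedral alternative encodes each graph by its *characteristic imset* [7], a vector of which the score is an affine function. The convex hull $D_N$ of these vectors is the *chordal graph polytope*, first studied by Lindner [12]. Studený and Cussens [18] proved that their *clutter inequalities* define facets of $D_N$, and conjectured that these and one lower bound describe it completely. The conjecture was later disproved by Studený, Cussens and Kratochvíl [19]. In the experiments of [18], the polyhedral method was much slower than Junctor.

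This leaves open whether a better formulation could close the gap. The number of facets does not decide the matter, because auxiliary variables can shorten a description drastically. There are even grounds for optimism. The dimension of $D_N$ is only $2^n-n-1$, and all clutter inequalities together can be expressed by $n^2 2^{n-1}$ inequalities (§ 7). The larger class of all Bayesian networks has an exact formulation of size $O(n^2 2^n)$, obtained by applying the construction of [14] to the dynamic program of [17].

We settle the question up to a constant factor. **The least number of inequalities in an exact linear program for learning decomposable models lies between $4^{n-70}$ and $\frac12 4^n+n3^n$** (Theorem 3). Thus no linear program is asymptotically smaller than the one obtained from dynamic programming. Passing from Bayesian networks to their decomposable subclass essentially squares the size required.

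Lower bounds of this kind originate with Yannakakis [21]. The exponential bounds of Fiorini *et al.* [6] and Rothvoss [15] concern polytopes of polynomial dimension and do not identify the base of the exponential. For $D_N$ the base is the whole question, and we know of no earlier lower bound of larger order than the dimension. Our proof uses the hyperplane separation method described in [15]. From Chan *et al.* [4] we take the idea that a function of high entropy has few large Fourier coefficients and can therefore be fooled by a locally consistent test. The Fourier estimate we need is a weak form of an inequality of de Dios Pont *et al.* [5], which extends work of Kane and Tao [8]. The new ingredients are a face of $D_N$, a family of inequalities on it, and a test that loses only a constant factor.

The upper bound is in § 3 and the lower bound in §§ 4–5. Two complementary positive results follow in §§ 6–7. Three technical proofs are placed in the appendices.

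## 2. Basic concepts

Throughout, $N$ is a set of $n\ge2$ variables and $\Upsilon:=\{S\subseteq N:|S|\ge2\}$. We write $\delta(\cdot)$ for the zero-one indicator of a statement. Logarithms are natural.

### 2.1. Chordal graphs and their polytope

A graph is *chordal* if it has no chordless cycle of length at least four. Its *cliques* are its maximal complete sets. A graph is chordal if and only if its cliques can be arranged in a *junction tree*, that is, a tree in which the cliques containing any given node form a subtree [11].

The characteristic imset of a chordal graph $G$ over $N$ is the vector $\mathsf c_G\in\mathbb R^\Upsilon$ with $\mathsf c_G(S)=\delta(S\text{ is complete in }G)$. We extend every $\mathsf c\in\mathbb R^\Upsilon$ by $\mathsf c(S)=1$ for $|S|\le1$. Its *Möbius inversion* $\mathsf m$ is defined by $\mathsf c(S)=\sum_{T\supseteq S}\mathsf m(T)$ for all $S\subseteq N$.

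Let $\mathcal K$ be a class of subsets of $N$ that is closed under subsets and contains the singletons. Denote by $\mathcal G(\mathcal K)$ the set of chordal graphs whose complete sets lie in $\mathcal K$. Following [18], put
$$D_N^{\mathcal K}:=\operatorname{conv}\{\mathsf c_G:G\in\mathcal G(\mathcal K)\}.$$
We write $D_N^k$ when $\mathcal K=\{S:|S|\le k\}$, and $D_N:=D_N^n$. Each $D_N^{\mathcal K}$ is a face of $D_N$.

### 2.2. The BIC score

Suppose variable $v$ takes $q_v\ge2$ values. For a database $\mathcal D$ of $\ell$ records, let $\hat H(T)$ be the empirical entropy of the variables in $T$. Define the affine function
$$\mathrm{BIC}(\mathsf c,\mathcal D):=-\ell\sum_{T\subseteq N}\mathsf m(T)\hat H(T)-\frac{\log\ell}{2}\,d(\mathsf c),\qquad d(\mathsf c):=\sum_{S\ne\emptyset}\mathsf c(S)\prod_{v\in S}(q_v-1).\tag{1}$$
The vector $\mathsf m_G$ counts cliques positively and separators negatively [18, Lemma 3], and $d(\mathsf c_G)$ is the number of free parameters. Hence (1) at $\mathsf c_G$ is the usual BIC score of $G$.

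### 2.3. The size of a linear program

The *size* of a polyhedron is the number of inequalities in its description. Equations and variables are not counted. The *extension complexity* $\operatorname{xc}(P)$ of a polytope $P$ is the least size of a polyhedron that has $P$ as an affine image.

We prove the lower bound for a notion that does not refer to characteristic imsets at all. It is modelled on [2, 4].

**Definition 1** (exact LP model). An *exact LP model* for $\mathcal K$ consists of a polyhedron $Q$, a point $x_G\in Q$ for each $G\in\mathcal G(\mathcal K)$, and an affine function $w_{\mathcal D}$ for each database $\mathcal D$ of binary variables, such that
$$w_{\mathcal D}(x_G)=\mathrm{BIC}(\mathsf c_G,\mathcal D)\ \text{ for all }G,\qquad \max_{x\in Q}w_{\mathcal D}(x)=\max_{G\in\mathcal G(\mathcal K)}\mathrm{BIC}(\mathsf c_G,\mathcal D).$$
Its size is the size of $Q$.

Any polyhedron having $D_N^{\mathcal K}$ as an affine image yields such a model. So does any exact formulation in terms of family variables, or of junction tree codes like those in [16].

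**Lemma 1** (generating the valid inequalities). *Suppose that $|\mathcal G(\mathcal K)|\ge2$ and that $\mathcal K$ has an exact LP model of size $r$. Then there are functions $a_1,\dots,a_r:\mathcal G(\mathcal K)\to[0,\infty)$ such that every affine function of $\mathsf c_G$ that is non-negative on $\mathcal G(\mathcal K)$ is a non-negative linear combination of them.*

The proof is in Appendix A. It combines LP duality with the fact that BIC scores approximate every direction in $\mathbb R^\Upsilon$.

## 3. A formulation derived from dynamic programming

We use a variant of the recursion in [9]. Fix an objective $\omega\in\mathbb R^\Upsilon$. A *state* is a pair $(S,R)$ of disjoint subsets of $N$. For a chordal graph over $S\cup R$ in which $S$ is complete, consider the sum of $\omega(T)$ over its complete sets $T\in\Upsilon$ with $T\not\subseteq S$. Let $V(S,R)$ be the largest such sum, so that $V(\emptyset,N)=\max_G\langle\omega,\mathsf c_G\rangle$.

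A state can be expanded by the following rules.

- **Stop.** If $R=\emptyset$, produce nothing.
- **Drop** $u\in S$. Produce $(S\setminus\{u\},R)$.
- **Add** $v\in R$. Produce $(S\cup\{v\},R\setminus\{v\})$.
- **Split** $R$ into an unordered pair of non-empty parts $A,B$. Produce $(S,A)$ and $(S,B)$.

An add rule *creates* the sets $T\in\Upsilon$ with $v\in T\subseteq S\cup\{v\}$. The other rules create nothing. The *gain* of a rule is the sum of $\omega$ over the sets it creates.

**Lemma 2** (recursion). *The value $V(S,R)$ is the maximum, over the rules expanding $(S,R)$, of the gain plus the values of the states produced. Moreover, each chordal graph over $N$ has a derivation from $(\emptyset,N)$ that creates exactly its complete sets in $\Upsilon$, each once.*

*Proof.* Graphs for the produced states give a chordal graph for $(S,R)$ as follows. For a drop, join $u$ to the complete set $S\setminus\{u\}$. For an add, keep the graph. For a split, glue the two graphs along $S$. In each case, the sets counted in the resulting graph are the disjoint union of those counted before and those created.

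Conversely, we show that every graph for $(S,R)$ with $R\neq\emptyset$ arises in this way. If $R$ induces a disconnected graph, split. If some $u\in S$ has no neighbour in $R$, drop it. Otherwise we claim that some $v\in R$ is adjacent to all of $S$, and we add it.

If there were no such $v$, then $S$ would be a clique. Since $R$ is connected, all cliques meeting $R$ would lie in one branch of a junction tree rooted at $S$. Every $u\in S$ belongs to such a clique, so it would belong to the first clique of that branch. This contradicts the maximality of $S$.

Every rule decreases $(|R|,|S|)$ lexicographically, so both assertions follow by induction. $\square$

**Theorem 1** (upper bound). $\operatorname{xc}(D_N)\le\frac12 4^n+n3^n$.

*Proof.* We apply the construction of Martin, Rardin and Campbell [14]. Introduce a variable $x_e\ge0$ for each rule $e$ at each state. For each state $s$ impose
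$$\sum_{e\text{ expands }s}x_e-\sum_{e\text{ produces }s}x_e=\delta\big(s=(\emptyset,N)\big).$$
Map $x$ to the vector $\mathsf c$ with $\mathsf c(T)=\sum_{e\text{ creates }T}x_e$. By Lemma 2, the image contains every $\mathsf c_G$.

For any $\omega$, the gain of a rule is at most the value of the state it expands minus the values of the states it produces. Multiplying by $x_e$ and summing gives $\langle\omega,\mathsf c\rangle\le V(\emptyset,N)$. Hence the image is exactly $D_N$.

The number of variables, and so of inequalities, is
$$2^n+2n3^{n-1}+\tfrac12(4^n-2\cdot3^n+2^n)\le\tfrac124^n+n3^n.\qquad\square$$

## 4. Tripods form a face

The leading term in Theorem 1 comes from the split rules, each of which divides $N$ into four parts. We now build a face of $D_N$ whose vertices correspond to such divisions.

Let $n\ge9$. Reserve nine *markers* $z_i,y_i,y_i'$, $i=1,2,3$, and let $M$ be the set of the other $n-9$ nodes.

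**Definition 2** (tripod). Let $\tau=(C,R_1,R_2,R_3)$ be an ordered partition of $M$, with empty parts allowed. The *tripod* $G_\tau$ is the graph with the seven cliques
$$C\cup\{z_1,z_2,z_3\},\qquad C\cup R_i\cup\{z_i,y_i\},\qquad C\cup R_i\cup\{z_i,y_i'\}\qquad(i=1,2,3).$$
It is *proper* if $R_1,R_2,R_3$ are all non-empty. We put $A_0:=M\setminus C$ and $A_i:=M\setminus(C\cup R_i)$.

Tripods are chordal, since their cliques form a junction tree with three legs of length two. Note that $A_1=R_2\cup R_3$, $A_2=R_1\cup R_3$ and $A_3=R_1\cup R_2$. Therefore **any two of $A_1,A_2,A_3$ determine $\tau$.**

**Lemma 3** (the tripod face). *The imsets of tripods are the vertices of a face of $D_N$. If real functions $\varphi_0,\dots,\varphi_3$ on the subsets of $M$ satisfy $\sum_{i=0}^3\varphi_i(A_i)\ge0$ for every tripod, then this sum agrees on tripods with an affine function that is non-negative on $D_N$.*

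*Proof.* We abbreviate sets by listing their elements. First fix $\mathsf c(e)=1$ for the pairs $z_iz_j$, $z_iy_i$, $z_iy_i'$, and $\mathsf c(e)=0$ for all other pairs of markers. This defines a face.

For $v\in M$ and $y\in\{y_i,y_i'\}$, consider on that face the affine functions
$$\mathsf c(vz_i)+\mathsf c(vy)-2\mathsf c(vz_iy),\qquad 1-\sum_i\mathsf c(vz_i)+2\sum_{i<j}\mathsf c(vz_iz_j)-4\mathsf c(vz_1z_2z_3).$$
At a vertex, the first is the indicator that $v$ is adjacent to exactly one of $z_i,y$. The second is the indicator that $v$ has an even number of neighbours among $z_1,z_2,z_3$. All these functions are non-negative, so setting them to zero defines a smaller face $F$. It contains all tripods.

Let $G$ be a chordal graph with $\mathsf c_G\in F$. Let $C$ consist of the nodes of $M$ adjacent to all of $z_1,z_2,z_3$, and $R_i$ of those adjacent to $z_i$ alone among the three. These sets partition $M$, and $z_i,y_i,y_i'$ all have neighbourhood $C\cup R_i$ in $M$. Chordality now determines the remaining edges.

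- Non-adjacent nodes $u,v\in C\cup R_i$ would give the chordless cycle $u,y_i,v,y_i'$.
- Adjacent nodes $u\in R_i$, $v\in R_j$ with $i\ne j$ would give the chordless cycle $u,z_i,z_j,v$.

Hence $G$ is a tripod.

For a tripod and $X\subseteq M$ we have
$$\mathsf c(X\cup\{z_i\})=\delta(X\subseteq C\cup R_i),\qquad \mathsf c(X\cup\{z_1,z_2,z_3\})=\delta(X\subseteq C).$$
By Möbius inversion, the functions $Y\mapsto\delta(X\subseteq Y)$ span all functions of $Y\subseteq M$. Thus $\sum_i\varphi_i(A_i)$ agrees on tripods with an affine function of $\mathsf c$. Add to it a large multiple of an affine function that vanishes on $F$ and is positive at the other vertices of $D_N$. $\square$

Let $\mathbb T:=\mathbb R/2\pi\mathbb Z$. For $\theta\in\mathbb T^M$ and $A\subseteq M$ write $\theta(A):=\sum_{v\in A}\theta_v$.

**Lemma 4** (trigonometric inequalities). *For every $\theta\in\mathbb T^M$ and every tripod,*
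$$s_\theta(\tau):=8-3\sum_{i=1}^3\cos\theta(A_i)+\cos\big(2\theta(A_0)\big)\in[0,18].\tag{2}$$

*Proof.* Put $u_i:=\theta(A_i)$. Each element of $A_0$ lies in exactly two of $A_1,A_2,A_3$, so $u_1+u_2+u_3=2\theta(A_0)$. The triangle and Cauchy–Schwarz inequalities give
$$1-\cos(u_1+u_2+u_3)=\tfrac12\big|e^{\mathrm i(u_1+u_2+u_3)}-1\big|^2\le\tfrac12\Big(\sum_i|e^{\mathrm iu_i}-1|\Big)^2\le3\sum_i(1-\cos u_i).$$
This is the lower bound in (2). The upper bound is immediate. $\square$

## 5. The lower bound

In this section, expectations and $L^p$ norms refer to a uniformly random $\theta\in\mathbb T^M$.

**Lemma 5** (Fourier estimate). *Let $b:\mathbb T^M\to[0,1]$ be measurable with mean $\mu$. For every integer $j\ge1$,*
$$\Big(\sum_{A\subseteq M}\big|\mathbb E\big[b(\theta)e^{\mathrm ij\theta(A)}\big]\big|^5\Big)^{1/5}\le\mu^{9/10}.$$

The proof is in Appendix B. The lemma implies that only $O(\mu^{-1/2})$ of these coefficients are comparable with $\mu$. Parseval's identity would give only $O(\mu^{-1})$, which is too weak because we need to count *pairs* of such coefficients.

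**Theorem 2** (the cost of each tripod). *Let $\Pi$ be the set of proper tripods in $\mathcal G(\mathcal K)$. Every exact LP model for $\mathcal K$ has size at least $2^{-120}|\Pi|$.*

*Proof.* Assume $\Pi\ne\emptyset$, and let the model have size $r$.

**Step 1: a factorization.** By Lemmas 1, 3 and 4,
$$s_\theta(\tau)=\sum_{h=1}^r a_h(\tau)\,b_h(\theta)\qquad(\tau\in\Pi,\ \theta\in\mathbb T^M),\tag{3}$$
with all factors non-negative. The functions $b_h$ can be chosen measurable. Indeed, by Carathéodory's theorem, the cone generated by the $a_h$ is a finite union of cones with linearly independent generators. We use the unique representation in the first of these that contains $s_\theta$.

Discard every $a_h$ that vanishes on $\Pi$, and rescale the others so that $\max_\Pi a_h=18$. Since $s_\theta\le18$, it follows that $0\le b_h\le1$.

**Step 2: a signed test.** Define
$$\kappa(u):=2\sum_{j\ge1}\Big(\frac{17}{18}\Big)^j\cos ju,\qquad W_\tau(\theta):=\frac{33}{32}+\sum_{i=1}^3\kappa\big(\theta(A_i)\big).$$
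The function $1+\kappa$ is a Poisson kernel, so $\kappa\ge-1$. Informally, $W_\tau$ imitates a density under which each of the three angles is near zero although their sum is uniform.

For a proper tripod, the angles $\theta(R_1),\theta(R_2),\theta(R_3)$ are independent and uniform. The angles $u_i=\theta(A_i)$ are obtained from them by a non-singular integer matrix. Such a matrix defines a surjective endomorphism of $\mathbb T^3$, so the $u_i$ are also independent and uniform.

Now $s_\theta(\tau)=8-3\sum_i\cos u_i+\cos(u_1+u_2+u_3)$. We have $\mathbb E\,\kappa(u_i)=0$ and $\mathbb E[\kappa(u_i)\cos u_i]=17/18$, and the sum $u_1+u_2+u_3$ is independent of each single $u_i$. Consequently
$$\mathbb E\big[W_\tau(\theta)\,s_\theta(\tau)\big]=8\cdot\frac{33}{32}-9\cdot\frac{17}{18}=-\frac14.\tag{4}$$

**Step 3: the contribution of one factor.** We claim that every measurable $b:\mathbb T^M\to[0,1]$ satisfies
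$$\sum_{\tau\in\Pi}\max\big\{0,-\mathbb E[W_\tau b]\big\}\le6\cdot2176^{10}.\tag{5}$$
We may assume that $\mu:=\mathbb Eb>0$. Put $\beta(A):=\mathbb E[b\,\kappa(\theta(A))]$. Then $\beta(A)\ge-\mu$ and
$$\mathbb E[W_\tau b]=\tfrac{33}{32}\mu+\beta(A_1)+\beta(A_2)+\beta(A_3).\tag{6}$$
By Lemma 5 and the triangle inequality in $\ell^5$,
$$\Big(\sum_{A\subseteq M}|\beta(A)|^5\Big)^{1/5}\le2\sum_{j\ge1}\Big(\frac{17}{18}\Big)^j\mu^{9/10}=34\,\mu^{9/10}.$$
Call $A$ *biased* if $\beta(A)<-\mu/64$. The number of biased sets is at most
$$(34\cdot64)^5\mu^{-1/2}=2176^5\mu^{-1/2}.$$

If at most one of $A_1,A_2,A_3$ is biased, then (6) is at least $\frac{33}{32}\mu-\mu-\frac{2}{64}\mu=0$. Any two of the three sets determine $\tau$, so at most $3\cdot2176^{10}/\mu$ tripods remain. For each of them, (6) is at least $-2\mu$. This proves (5).

**Step 4: summation.** Combining (3), (4) and (5),
$$\frac{|\Pi|}4=-\sum_h\sum_{\tau\in\Pi}a_h(\tau)\,\mathbb E[W_\tau b_h]\le r\cdot18\cdot6\cdot2176^{10}.$$
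Finally, $432\cdot2176^{10}=432\cdot(17/16)^{10}\cdot2^{110}<2^{120}$. $\square$

We can now state the main result.

**Theorem 3** (size of the smallest linear program). *For every $n\ge2$,*
$$4^{n-70}\le\operatorname{xc}(D_N)\le\tfrac124^n+n3^n.$$
*The same bounds hold for the least size of an exact LP model for all chordal graphs over $N$.*

*Proof.* The upper bound is Theorem 1. For $n\le70$ the lower bound asks for at most one inequality, which Lemma 1 forces. For $n>70$ there are at least $4^{n-9}-3\cdot3^{n-9}\ge4^{n-10}$ proper tripods, and Theorem 2 applies. $\square$

**Corollary 1** (clique size limits). *Uniformly in $k$, one has $\operatorname{xc}(D_N^k)=\Theta(4^n)$ for $n/2\le k\le n$, and $\operatorname{xc}(D_N^k)=2^{\Theta(n)}$ for $3\le k\le n$.*

*Proof.* Extension complexity does not increase on passing to faces or affine images. This gives the upper bounds.

For a uniformly random $\tau$ and a node $v\in M$, the three events $v\in C\cup R_i$ are pairwise independent with probability $\frac12$. By the central limit theorem, the probability that all three sets $C\cup R_i$ have at most $|M|/2$ elements tends to $\frac18$. In that case all cliques of $G_\tau$ have at most $n/2$ elements. Almost all tripods are proper, so Theorem 2 gives the first assertion.

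For the second, let $t=\lfloor(n-1)/2\rfloor$. Take nodes $u\in\mathbb Z_t$ and a separate star with centre $o$ and leaves $h_s$, $s\in\mathbb Z_t$. No two of the triples $\{u,v,h_{u+v}\}$, $u\ne v$, share a pair. Consider the face of $D_N^3$ on which the star is present, $\mathsf c(e)=\mathsf c(T)$ for each pair $e$ in such a triple $T$, and all other pairs are absent.

The graphs in this face consist of the star and some of the triples. Two chosen triples through the same $u\in\mathbb Z_t$ would give a chordless cycle $u,h,o,h'$. Conversely, if the chosen pairs $\{u,v\}$ form a matching, then every block of the graph is an edge or a triangle. So the face projects onto the matching polytope of the complete graph on $t$ nodes, whose extension complexity is $2^{\Omega(t)}$ [15]. $\square$

## 6. Exact learning in fewer than $4^n$ operations

Theorem 3 does not bound the running time of all algorithms. For *sums* over junction trees, Kangas *et al.* [10] reached $3^n$ times a polynomial. Fast subset convolution [1] gives the same bound for maximization when the scores are polynomially bounded integers. We show that the bound of [9] can be improved for arbitrary real scores too. The reduction is analogous to that of Bremner *et al.* [3] for ordinary convolution.

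**Theorem 4** (a faster exact algorithm). *Suppose that the $(\max,+)$ product of two real $L\times L$ matrices can be computed in $O(L^3/g(L))$ operations, where $1\le g(L)\le L$. Then a chordal graph maximizing a given $\omega\in\mathbb R^\Upsilon$ can be found in*
$$n^{O(1)}\Big(4^n/g\big(2^{\lfloor n/20\rfloor}\big)+(4-\varepsilon)^n\Big)$$
*operations, where $\varepsilon>0$ is an absolute constant. In particular, there is a bounded-error randomized algorithm using $4^n/2^{\Omega(\sqrt n)}$ operations on the real RAM.*

*Proof.* We evaluate the recursion of Lemma 2 in rounds $t=|R|=1,\dots,n$, and by increasing $|S|$ within a round. The gains, the rules other than splits, and the recovery of an optimal graph cost $n^{O(1)}3^n$ operations.

Fix $t$ and $S$. For each $R$ we need the maximum of $V(S,A)+V(S,B)$ over partitions of $R$ into $A,B$. Here $V(S,X)$ is replaced by a sufficiently negative number unless $0<|X|<t$, so only values from earlier rounds are used.

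Group the elements of $N\setminus S$ into pairs, with at most one left over. The *pattern* of an ordered partition $(A,B,E)$ of $N\setminus S$ records which parts each pair meets, and which part contains the leftover element. Suppose that a pattern has $x$ pairs divided between $A$ and $B$, $y$ pairs between $A$ and $E$, and $z$ pairs between $B$ and $E$.

The partitions with this pattern are indexed by the orientations $(i,j,l)\in\{0,1\}^x\times\{0,1\}^y\times\{0,1\}^z$ of these pairs. The set $A$ depends only on $(i,j)$, the set $B$ only on $(i,l)$, and $R=A\cup B$ only on $(j,l)$. Maximizing over $i$ for all $(j,l)$ is therefore a $(\max,+)$ matrix product.

Put $p=\lfloor n/20\rfloor$. If $x,y,z\ge p$, cut the product into square products of order $2^p$, at a cost of $n^{O(1)}/g(2^p)$ per partition. Otherwise enumerate the partitions.

It remains to count the enumerated cases. In a uniformly random partition $(S,A,B,E)$ of $N$ there are at least $n/3-1$ pairs, except with exponentially small probability. Given $S$, the pairs are independent, and each of the three divided types has probability $2/9$. Since $2/27>1/20$, Chernoff's bound shows that only an exponentially small fraction of the $4^n$ partitions is enumerated.

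For the last assertion use Williams' randomized algorithm [20], for which $g(L)=2^{\Omega(\sqrt{\log L})}$. Repeat each product $O(n)$ times and take the majority answer in each entry. $\square$

## 7. The clutter inequalities suffice for large samples

A *filter* is a class of subsets of $N$ closed under supersets. Write $\mathsf m(\mathcal F):=\sum_{T\in\mathcal F}\mathsf m(T)$. By [18, Lemma 2], the inequalities conjectured there to describe $D_N$ define the *clutter relaxation*
$$L_N:=\{\mathsf c\in\mathbb R^\Upsilon:\ \mathsf c(N)\ge0,\ \ \mathsf m(\mathcal F)\ge1\text{ for every filter }\mathcal F\text{ containing a singleton}\}.$$
It contains $D_N$ [18, Theorem 1]. The next lemma dualizes the separation method of [18, § 9], in the manner of Martin [13]. We write $\mathbf e_T$ for the unit vector at $T\subseteq N$.

**Lemma 6** (a compact form of the clutter inequalities). *One has $\mathsf c\in L_N$ if and only if, for every $\gamma\in N$, there are numbers $\eta^\gamma(v,B)\ge0$, indexed by $v\in N$ and $B\subseteq N\setminus\{v\}$, such that*
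$$\mathsf m=\mathbf e_{\{\gamma\}}+\sum_{v,B}\eta^\gamma(v,B)\,(\mathbf e_{B\cup\{v\}}-\mathbf e_B).\tag{7}$$

The proof is in Appendix C. It follows that $\operatorname{xc}(L_N)\le n^22^{n-1}$. Hence, by Theorem 3, the conjecture of [18] cannot be repaired by adding any family of inequalities that has an extended description of size $o(4^n)$.

Summing (7) over the supersets of a non-empty set $S$ gives
$$\mathsf c(S)=\delta(S=\{\gamma\})+\sum_{v\in S}\ \sum_{B\supseteq S\setminus\{v\}}\eta^\gamma(v,B).\tag{8}$$
Taking singletons for $S$ shows that $\eta^\gamma(\gamma,B)=0$ and that $\sum_B\eta^\gamma(v,B)=1$ for $v\ne\gamma$. So $L_N$ is a polytope and its points are non-negative.

The *dependence graph* of a strictly positive distribution joins two variables when they are conditionally dependent given all the others.

**Theorem 5** (exactness for large samples). *Let $\mathcal D$ consist of $\ell$ independent records from a fixed strictly positive distribution whose dependence graph $G$ is chordal. With probability tending to one as $\ell\to\infty$, the vector $\mathsf c_G$ is the unique maximizer of $\mathrm{BIC}(\cdot,\mathcal D)$ over $L_N$.*

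*Proof.* For any distribution with entropy function $H$, put $\sigma(\mathsf c):=\sum_T\mathsf m(T)H(T)-H(N)$. Order $N$ as $\gamma_1,\dots,\gamma_n$ and let $Z_j:=\{\gamma_1,\dots,\gamma_{j-1}\}$. The chain rule gives
$$H(N)-H(T)=\sum_jH(\gamma_j\mid T\cup Z_j).$$
Multiply by $\mathsf m(T)$, sum over $T$, and apply (7) with $\gamma=\gamma_j$ to the $j$-th term. As $\sum_T\mathsf m(T)=1$, we obtain, for $\mathsf c\in L_N$,
$$\sigma(\mathsf c)=\sum_j\sum_{v,B}\eta^{\gamma_j}(v,B)\,I(\gamma_j;v\mid B\cup Z_j)\ge0,\tag{9}$$
where $I$ denotes conditional mutual information.

Let $\sigma$ refer to the true distribution and $\hat\sigma$ to the empirical one. By (1),
$$\mathrm{BIC}(\mathsf c_G,\mathcal D)-\mathrm{BIC}(\mathsf c,\mathcal D)=\ell\hat\sigma(\mathsf c)-\ell\hat\sigma(\mathsf c_G)+\frac{\log\ell}2\big(d(\mathsf c)-d(\mathsf c_G)\big).\tag{10}$$
The true distribution factorizes over $G$ by the Hammersley–Clifford theorem. The quantity $2\ell\hat\sigma(\mathsf c_G)$ is the deviance of this true model, so it is bounded in probability [11]. Since $L_N$ has finitely many vertices, it suffices to show that (10) tends to $+\infty$ in probability for each vertex $\mathsf c\ne\mathsf c_G$.

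If $\sigma(\mathsf c)>0$, this follows from the convergence of $\hat\sigma(\mathsf c)$ to $\sigma(\mathsf c)$.

Suppose that $\sigma(\mathsf c)=0$. For an edge $\gamma v$ of $G$, apply (9) to an order ending with $\gamma,v$. Since $I(\gamma;v\mid N\setminus\{\gamma,v\})>0$, we get $\eta^\gamma(v,B)=0$ whenever $\gamma\notin B$. By (8), every complete set $S\in\Upsilon$ of $G$ and every $\gamma\in S$ then satisfy $\mathsf c(S)=\mathsf c(S\setminus\{\gamma\})$. Induction on $|S|$ gives $\mathsf c(S)=1$.

Thus $\mathsf c\ge\mathsf c_G$, and so $d(\mathsf c)>d(\mathsf c_G)$. Also $\hat\sigma(\mathsf c)\ge0$ by (9). Hence (10) again tends to $+\infty$. $\square$

## 8. Conclusion: scope of the results and open tasks

The chordal graph polytope has extension complexity $\Theta(4^n)$, the square of its dimension. No encoding and no choice of auxiliary variables gives an exact linear program of smaller order. On the other hand, the much smaller clutter relaxation is exact for large samples from a positive decomposable model, although it does not describe the polytope.

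The lower bound concerns programs whose constraints are fixed before the scores are seen. It does not bound the work of branch-and-cut methods that generate constraints from the data. For pruning, Theorem 2 says that a class $\mathcal K$ can have a small exact formulation only if it excludes nearly all tripods. We have not optimized the constant $4^{-70}$, and the bound gives no numerical information for small $n$.

Several tasks remain open. One is to find the exponential base of $\operatorname{xc}(D_N^k)$ for $k<n/2$, and another is to determine the least size of a semidefinite formulation. It would also be useful to know how large the sample in Theorem 5 must be.

## Appendix A. Proof of Lemma 1

We have to generate all non-negative affine functions on $\mathcal G(\mathcal K)$ from $r$ non-negative functions.

Let $a_h(G)$ be the slack of the $h$-th inequality of $Q$ at $x_G$. Let $\Gamma$ be the cone generated by $a_1,\dots,a_r$. It is closed, being finitely generated. By LP duality, $\max_Qw_{\mathcal D}-w_{\mathcal D}(x)$ is a non-negative combination of the slacks on $Q$. Hence, for every binary database, $\Gamma$ contains the function
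$$G\mapsto\max_{G'}\mathrm{BIC}(\mathsf c_{G'},\mathcal D)-\mathrm{BIC}(\mathsf c_G,\mathcal D).\tag{A.1}$$

Fix $\omega\in[-1,1]^\Upsilon$ and let $\ell\to\infty$ with $n$ fixed. Put $\lambda_S:=\sqrt{(1+\omega(S))\log\ell/\ell}$ for $S\in\Upsilon$, and $\lambda_S:=0$ for singletons. Write $\chi_S(x):=\prod_{v\in S}x_v$ for $x\in\{-1,1\}^N$. For large $\ell$,
$$2^{-n}\Big(1+\sum_{S\ne\emptyset}\lambda_S\chi_S(x)\Big)$$
is a probability distribution. Choose a database $\mathcal D_\ell$ of $\ell$ records whose relative frequencies differ from it by at most $1/\ell$ in each cell. Its empirical distribution has the same form, with coefficients $\hat\lambda_S=\lambda_S+O(1/\ell)$.

The marginal on $T$ has density $1+\xi$ with respect to the uniform distribution, where $\xi=\sum_{\emptyset\ne S\subseteq T}\hat\lambda_S\chi_S$. Using $(1+\xi)\log(1+\xi)=\xi+\frac12\xi^2+O(|\xi|^3)$ and the orthonormality of the $\chi_S$, we get
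$$-\ell\hat H(T)=-\ell|T|\log2+\frac{\log\ell}2\sum_{S\in\Upsilon,\,S\subseteq T}(1+\omega(S))+o(1).$$
Substitute this into (1). Since $\sum_T\mathsf m_G(T)|T|=n$ and $d(\mathsf c_G)=n+\sum_{S\in\Upsilon}\mathsf c_G(S)$,
$$\mathrm{BIC}(\mathsf c_G,\mathcal D_\ell)=\alpha_\ell+\frac{\log\ell}2\langle\omega,\mathsf c_G\rangle+o(1),$$
where $\alpha_\ell$ does not depend on $G$. Dividing (A.1) by $\frac12\log\ell$ and passing to the limit shows that $\Gamma$ contains
$$\Delta_\omega(G):=\max_{G'}\langle\omega,\mathsf c_{G'}\rangle-\langle\omega,\mathsf c_G\rangle.$$
By scaling, this holds for every $\omega\in\mathbb R^\Upsilon$.

Choose $\omega$ such that $\langle\omega,\mathsf c_G\rangle$ is not constant on $\mathcal G(\mathcal K)$. Then $\Delta_\omega+\Delta_{-\omega}$ is a positive constant, so $\Gamma$ contains the non-negative constants. Every non-negative affine function is some $\Delta_\omega$ plus such a constant. $\square$

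## Appendix B. Proof of Lemma 5

We first show that $P(\theta)=\sum_{A\subseteq M}p_Ae^{\mathrm i\theta(A)}$, with arbitrary complex coefficients, satisfies
$$\|P\|_{10}^{5/4}\le\sum_A|p_A|^{5/4}.\tag{B.1}$$
A sharper exponent is known [5], but this one has a short proof.

**One variable.** We need
$$\mathbb E|p+qe^{\mathrm i\theta}|^{10}\le(|p|^{5/4}+|q|^{5/4})^8.\tag{B.2}$$
The left side equals $\sum_{j=0}^5\binom5j^2|p|^{2j}|q|^{10-2j}$. The case $pq=0$ is trivial. Otherwise, by homogeneity, take $|p|=e^{2t/5}$ and $|q|=e^{-2t/5}$. After dividing by two and cancelling $\cosh4t$, the inequality reads
$$25\cosh\tfrac{12}5t+100\cosh\tfrac45t\le8\cosh3t+28\cosh2t+56\cosh t+35.$$
Compare the coefficients of $t^j/j!$ for even $j$. For $j=0,2,4$ the comparisons are
$$125\le127,\qquad208\le240,\qquad870.4\le1152.$$
For $j\ge6$ we have $25(12/5)^j\le8\cdot3^j$ and $100(4/5)^j\le56$. This proves (B.2).

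**Induction on $|M|$.** Write $P=P_0+e^{\mathrm i\theta_v}P_1$, where $P_0$ and $P_1$ do not involve $\theta_v$. Integrate over $\theta_v$ using (B.2), and then apply the triangle inequality in $L^8$:
$$\|P\|_{10}^{5/4}\le\big\||P_0|^{5/4}+|P_1|^{5/4}\big\|_8\le\|P_0\|_{10}^{5/4}+\|P_1\|_{10}^{5/4}.$$
This gives (B.1).

**Duality.** The map $\theta\mapsto j\theta$ preserves the uniform distribution. By Hölder's inequality, the bounds $0\le b\le1$, and (B.1),
$$\Big|\sum_Ap_A\,\mathbb E\big[b\,e^{\mathrm ij\theta(A)}\big]\Big|=\big|\mathbb E[b(\theta)P(j\theta)]\big|\le\|b\|_{10/9}\|P\|_{10}\le\mu^{9/10}\Big(\sum_A|p_A|^{5/4}\Big)^{4/5}.$$
The lemma follows because $\ell^5$ is dual to $\ell^{5/4}$. $\square$

## Appendix C. Proof of Lemma 6

We have to show that membership in $L_N$ is equivalent to (7) for all $\gamma$.

Suppose (7) holds for every $\gamma$. Summing it over a filter $\mathcal F$ that contains $\{\gamma\}$ gives $\mathsf m(\mathcal F)\ge1$. Its component at $N$ gives $\mathsf c(N)=\mathsf m(N)\ge0$.

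Conversely, let $\mathsf c\in L_N$. The filter $\mathcal U_\gamma:=\{T:\gamma\in T\}$ has $\mathsf m(\mathcal U_\gamma)=\mathsf c(\{\gamma\})=1$. So every non-empty filter $\mathcal F$ satisfies
$$\mathsf m(\mathcal F)=\mathsf m(\mathcal F\cup\mathcal U_\gamma)-1+\mathsf m(\mathcal F\cap\mathcal U_\gamma)\ge\mathsf m(\mathcal F\cap\mathcal U_\gamma).$$
Applying this for all $\gamma$ in turn yields $\mathsf m(\mathcal F)\ge\mathsf m(N)\ge0$.

Now fix $\gamma$. The vector $\mathsf m-\mathbf e_{\{\gamma\}}$ has total sum zero and a non-negative sum over every filter. Each non-decreasing set function is a constant plus a non-negative combination of indicators of filters. Its scalar product with this vector is therefore non-negative.

The non-decreasing functions are exactly those that have a non-negative scalar product with every $\mathbf e_{B\cup\{v\}}-\mathbf e_B$. Farkas' lemma now gives (7). $\square$
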